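# The In-Context Learning Error of Linear Attention Is the Slope of a Posterior Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letey, Zavatone-Veth, Lu and Pehlevan obtained a formula for the high-dimensional in-context learning (ICL) error of linear attention when pretraining and test tasks have different covariances. We give a short, complete proof. A random rotation of the queries removes the labels from the problem. The error then becomes the derivative of a posterior variance, which is a linear functional of a single resolvent. One resolvent lemma, used twice, and one implicit differentiation give the formula. The proof covers every positive ridge, the minimum-norm predictor, unequal context lengths, and every test covariance of bounded normalized trace.

## I. Introduction

Linear attention trained on linear regression is one of the few models of ICL whose test error is known exactly. Letey et al. [1] computed this error under a mismatch between pretraining and test tasks, and identified the term that measures their alignment.

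Their derivation adjoins the labels to the features and perturbs the resulting extended resolvent by the test covariance. It extracts a deterministic equivalent of the trained parameters, and then evaluates the linear and quadratic parts of the error separately. Error estimates are deferred to Lu et al. [2], who describe some of their own steps as heuristic.

> **Central Question.** Can the ICL error be obtained from an ordinary resolvent, without first finding the trained parameters?

We show that it can.

- A finite-dimensional inequality identifies the error with the slope of a posterior variance. The labels do not enter this variance, and the test covariance enters linearly.
- One resolvent lemma handles both the finite batch and the finite task set.
- The formula is then the chain rule. Its coefficient $q$ is the derivative of the effective ridge.

### A. Related Work

**Asymptotics of linear attention.** The formula is due to [1], and its isotropic case to [2]. Later work reuses their derivation [3, 4] or applies the replica method to related models [5]. We know of no earlier complete proof. Both [1] and [2] also differentiate in an auxiliary parameter. They perturb toward the test distribution, whereas we perturb toward the teacher. Kim et al. [4] interpret the denominator of $q$ as an inverse susceptibility of the effective ridge.

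**Regression with a random teacher.** Averaging an isotropic teacher to turn a risk into a trace is standard [6]. Self-consistent equations for posterior variances, including their use for mismatched models, appear as approximations in Sollich's work on Gaussian processes [7].

**Resolvent estimates.** Lemma 2 is a deterministic equivalent of a familiar kind, which we prove in full. The proof combines the leave-one-out scheme of Louart and Couillet [8] with an extremal-weight argument like that of Couillet, Pascal and Silverstein [9].

## II. Model Setup

**Contexts.** A context with task $w\in\mathbb R^d$ has independent tokens $x_1,\dots,x_{\ell+1}\sim\mathcal N(0,I/d)$ and labels $y_i=x_i^\top w+\epsilon_i$, with independent noises $\epsilon_i\sim\mathcal N(0,\rho)$. We call $x=x_{\ell+1}$ the query and $y=y_{\ell+1}$ its label. The reduced linear attention model of [1, 2] predicts $y$ by $x^\top\Gamma u$, where
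$$u=(\hat w,v)\in\mathbb R^{d+1},\qquad \hat w=\frac d\ell\sum_{i\le\ell}y_ix_i,\qquad v=\frac1\ell\sum_{i\le\ell}y_i^2 .$$

**Pretraining.** Draw $t_1,\dots,t_k$ independently from $\mathcal N(0,C_{\rm train})$. Each of $n$ contexts picks its task $w_\mu$ independently and uniformly among them. From now on $x_\mu,y_\mu,u_\mu$ denote the query, label and summary of context $\mu$. The trained parameters are
$$\Gamma^*=\arg\min_\Gamma\ \sum_{\mu\le n}(y_\mu-x_\mu^\top\Gamma u_\mu)^2+\frac nd\lambda\|\Gamma\|_F^2 .$$
For $\lambda=0$ we mean the minimum-norm minimizer.

**Test error.** A test context has length $\ell_{\rm test}$ and task $w\sim\mathcal N(0,C_{\rm test})$. Its query is independent of $(w,u)$, so
$$\mathcal E_{\rm ICL}=\mathbb E_{\rm test}(y-x^\top\Gamma^*u)^2=\rho+\tfrac1d\,\mathbb E_{\rm test}|w-\Gamma^*u|^2 .$$

**Notation.** We write $\operatorname{tr}[A]=\operatorname{Tr}(A)/d$ for square matrices of any size, and $\langle A,B\rangle=\operatorname{tr}[AB^\top]$. A scalar added to a matrix stands for a multiple of $I$. "With high probability" means with probability tending to one. We write $X\simeq Y$ if $X-Y\to0$ in probability, and $X\approx Y$ if $|X-Y|\le d^{-c}$ with high probability for some $c>0$.

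**High-dimensional limit.** We let $d\to\infty$ with $\rho\ge0$ and the positive ratios $\alpha=\ell/d$, $\alpha_{\rm test}=\ell_{\rm test}/d$, $\kappa=k/d$, $\tau=n/d^2$ fixed. We assume, for some $\delta\in(0,1]$,
$$c_{\rm train}=\operatorname{tr}[C_{\rm train}]=\Theta(1),\qquad c_{\rm test}=\operatorname{tr}[C_{\rm test}]=O(1),\qquad \|C_{\rm train}\|=O(d^{1-\delta}).\tag{1}$$
Put $\rho_{\rm train}=\rho+c_{\rm train}$, $\nu=\rho_{\rm train}/\alpha$ and $\nu_{\rm test}=(\rho+c_{\rm test})/\alpha_{\rm test}$.

**Pretraining task quantities.** For $\sigma>0$ let $F_\kappa(\sigma)=(aC_{\rm train}+\sigma)^{-1}$ and $\mathcal M_\kappa(\sigma)=\operatorname{tr}[F_\kappa(\sigma)]$, where $a\in(0,1]$ is the unique positive root of
$$a+\kappa^{-1}\operatorname{tr}\big[aC_{\rm train}(aC_{\rm train}+\sigma)^{-1}\big]=1 .\tag{2}$$
This is the equation $a=1-1/\kappa+\sigma\mathcal M_\kappa(\sigma)/\kappa$ of [1]. It is the Marchenko–Pastur equation, so $\mathcal M_\kappa(\sigma)=\int(r+\sigma)^{-1}\varpi(dr)$ for a probability measure $\varpi$ on $[0,\infty)$ with mean $c_{\rm train}$ [10].

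## III. The ICL Error Is a Derivative

### A. The error formula holds at every ridge

The function $z\,\mathcal M_\kappa(\nu+z)$ increases from $0$ to $1$. Hence, if $\lambda>0$ or $\tau<1$, there is a unique $\tilde\lambda>0$ with
$$\tilde\lambda\,\mathcal M_\kappa(\nu+\tilde\lambda)-\tau\lambda/\tilde\lambda=1-\tau .\tag{3}$$
If $\lambda=0$ and $\tau>1$, set $\tilde\lambda=0$. Multiplying (3) by $\tilde\lambda$ shows that $0\le\tau(\tilde\lambda-\lambda)\le c_{\rm train}+\nu$. Let $\sigma=\nu+\tilde\lambda$, and write $F,F',\mathcal M,\mathcal M'$ for $F_\kappa$, $\mathcal M_\kappa$ and their derivatives at $\sigma$.

> **Result: the ICL error formula of [1].** Assume (1). Let $\lambda>0$, or let $\lambda=0$ and $\tau\ne1$. Then
> $$\mathcal E_{\rm ICL}\simeq\underbrace{\rho+\nu_{\rm test}\big(1+(q-2\sigma)\mathcal M+(q\tilde\lambda-\sigma^2)\mathcal M'\big)}_{e_{\rm scalar}}+\underbrace{\big\langle C_{\rm test},\,qF+(q\tilde\lambda-\sigma^2)F'\big\rangle}_{e_{\rm misalign}},\tag{4}$$
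> where
> $$q=\frac{\rho+\sigma-\sigma^2\mathcal M-\tilde\lambda(1-2\sigma\mathcal M-\sigma^2\mathcal M')}{\tau-(1-2\tilde\lambda\mathcal M-\tilde\lambda^2\mathcal M')}.\tag{5}$$

**Remark.** Only the trace conditions in (1) are listed as assumptions in [1]. However, Appendix B of [1] also uses that $|t_j|^2/d$ has variance of order $1/d$. This forces $\|C_{\rm train}\|=O(\sqrt d)$, so our norm condition is weaker than the one used there. Some such condition is needed: Appendix E shows that (4) can fail when $\|C_{\rm train}\|=d$. We do not treat the remaining borderline case, in which $\|C_{\rm train}\|/d\to0$ more slowly than every power of $d$; the formula is also applied in that range in [3]. We place no norm condition on $C_{\rm test}$, so the rank-one test covariances of [1] are included.

### B. One scalar equation determines the error

Append a small multiple of the true task to the features, and a matching multiple of the noise to the ridge:
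$$\phi=(u,\sqrt s\,w),\qquad \lambda_s=\lambda+s\rho/\tau,\qquad 0\le s\le1 .$$
Define
$$V(s)=\frac1d\,\mathbb E_{\rm test}\,(x\otimes\phi)^\top\Big(I+\frac1{\tau\lambda_sd}\sum_\mu(x_\mu\otimes\phi_\mu)(x_\mu\otimes\phi_\mu)^\top\Big)^{-1}(x\otimes\phi).\tag{6}$$
This is the mean posterior variance of Bayesian linear regression on the features $x\otimes\phi$.

To describe its limit, let $\mathbb E_\circ$ denote an idealized pretraining law, conditional on the tasks. Under it, $w$ is uniform on $t_1,\dots,t_k$ and $u=(w+\sqrt\nu\,\zeta,\ \rho_{\rm train})$, with $\zeta\sim\mathcal N(0,I)$ independent of $w$. Put
$$B_s=\mathbb E_\circ\,\phi\phi^\top,\qquad D_P(s,z)=\frac zd\,\mathbb E_P\,\phi^\top(B_s+z)^{-1}\phi\quad\text{for }P\in\{\circ,{\rm test}\},$$
and let $z_s>0$ solve
$$\tau(z-\lambda)-\rho s=D_\circ(s,z).\tag{7}$$
Appendix A shows that $\mathcal E_{\rm ICL}-\rho$ is close to a difference quotient of $V$ at $0$. Appendix B shows that $V(s)\approx D_{\rm test}(s,z_s)$. Together they give
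$$\mathcal E_{\rm ICL}\simeq\rho+\partial_sD_{\rm test}+\dot z_0\,\partial_zD_{\rm test},\qquad \dot z_0=\frac{\rho+\partial_sD_\circ}{\tau-\partial_zD_\circ},\tag{8}$$
with derivatives taken at $(0,z_0)$. Appendix C checks that these two expressions are (4) and (5).

## IV. Conclusions

The error formula of [1] is the linear response of the scalar equation (7). This explains the two parts of the alignment matrix. The part $-\sigma^2F'$ is the direct response to adding the task as a feature. The part $q(F+\tilde\lambda F')$ comes from the induced shift of the effective ridge. The rotation step relies on isotropic tokens, as assumed in [1], and anisotropic tokens would need another argument.

## Supplementary Information

Appendices A–C prove the Result for fixed $\lambda>0$, which is the formal statement in [1]. Appendix D passes to $\lambda=0$. Appendix E gives the counterexample and is not part of the proof.

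We use three standard inequalities, in which $K$ is a universal constant.

- **(I1)** A $1$-Lipschitz function of a standard Gaussian vector differs from its mean by at most $K\sqrt p$ in $L^p$.
- **(I2)** Haar measure on $SO(d)$ with the Frobenius metric, the law $\mathcal N(0,I/d)$ in any dimension, and their product all satisfy $\operatorname{Var}f\le(K/d)\,\mathbb E|\nabla f|^2$ [11, Ch. 5].
- **(I3)** A sum $Y=\sum_iY_i$ of independent centered $p\times p'$ matrices satisfies [12]
$$\mathbb E\|Y\|^2\le K\log^2(p+p')\,\big(\|\mathbb EYY^\top\|+\|\mathbb EY^\top Y\|+\mathbb E\max_i\|Y_i\|^2\big).$$

## Appendix A: The Error as a Slope

Write the pretraining queries as $O^\top x_\mu$, with $x_\mu\sim\mathcal N(0,I/d)$ and $O$ an independent Haar element of $SO(d)$, $d\ge3$. This does not change the law of the data. Let $H$ and $W$ be the matrices with rows $x_\mu\otimes u_\mu$ and $x_\mu\otimes w_\mu$. The label vector is
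$$\mathbf y=[\,W,\ \sqrt{\rho d}\,I\,]\,\theta,\qquad\theta=(\operatorname{vec}O,\ \epsilon'),\qquad\epsilon'\sim\mathcal N(0,I_n/d).$$
The vector $\theta$ is independent of $(H,W)$, and $\mathbb E\theta\theta^\top=I/d$. Let $\bar{\mathcal E}=\mathbb E_\theta\,\mathcal E_{\rm ICL}$ and $\Lambda=\tau\lambda d$.

**Lemma 1.** *Suppose that $WW^\top+\rho d\preceq\gamma(HH^\top+\Lambda)$ with $\gamma\ge1$. Then for $s\in(0,1]$,*
$$\frac{V(s)-V(0)}s\le\bar{\mathcal E}-\rho\le(1+\gamma s)\frac{V(s)-V(0)}s,\qquad\operatorname{Var}_\theta\mathcal E_{\rm ICL}=O\Big(\frac{\gamma(\bar{\mathcal E}-\rho)}d\Big).$$

*Proof.* The matrix $O\Gamma^*$ is the ridge estimator for the design $H$, so $\operatorname{vec}(O\Gamma^*)=H^\top(HH^\top+\Lambda)^{-1}\mathbf y$. Therefore
$$\mathcal E_{\rm ICL}-\rho=\tfrac1d\mathbb E_{\rm test}|Ow-O\Gamma^*u|^2=\mathbb E_{\rm test}(x^\top Ow-\beta_*^\top\mathbf y)^2,\qquad\beta_*=(HH^\top+\Lambda)^{-1}H(x\otimes u).\tag{A1}$$
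For $\beta\in\mathbb R^n$ define
$$L_0(\beta)=|x\otimes u-H^\top\beta|^2+\Lambda|\beta|^2,\qquad L_1(\beta)=|x\otimes w-W^\top\beta|^2+\rho d|\beta|^2 .$$
The vector $\beta_*$ minimizes $L_0$. Averaging (A1) over $\theta$ gives the first identity below, and minimizing a quadratic gives the second:
$$\bar{\mathcal E}-\rho=\tfrac1d\mathbb E_{\rm test}L_1(\beta_*),\qquad V(s)=\tfrac1d\mathbb E_{\rm test}\min_\beta(L_0+sL_1).\tag{A2}$$
Taking $\beta=\beta_*$ in the minimum proves the left inequality.

For the right one, put $\Delta^2=L_0(\beta)-L_0(\beta_*)=(\beta-\beta_*)^\top(HH^\top+\Lambda)(\beta-\beta_*)$. The triangle inequality, the hypothesis and Cauchy–Schwarz give
$$L_1(\beta_*)\le\big(\sqrt{L_1(\beta)}+\sqrt\gamma\,\Delta\big)^2\le(1+\gamma s)\big(L_1(\beta)+\Delta^2/s\big).$$
Minimize over $\beta$ and average over the test context.

Finally, (A1) has the form $|M\theta|^2$ for a matrix $M$ independent of $\theta$. By (I2),
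$$\operatorname{Var}_\theta\mathcal E_{\rm ICL}\le4K\|M\|^2(\bar{\mathcal E}-\rho)/d .\tag{A3}$$
By the hypothesis, the linear map $\theta\mapsto H^\top(HH^\top+\Lambda)^{-1}\mathbf y$ has norm at most $\sqrt\gamma$. Since $\mathbb E_{\rm test}(|w|^2+|u|^2)=O(d)$, we get $\|M\|^2=O(\gamma)$. ∎

## Appendix B: Random Matrix Estimates

### One resolvent lemma

**Lemma 2.** *Let $h_\mu$ be finitely many independent centered Gaussian vectors whose covariances satisfy $\|S_\mu\|\le\eta^2\le1$ and $\operatorname{Tr}S_\mu\le L$. For $\chi\ge0$ put*
$$G=\Big(I+\sum_\mu h_\mu h_\mu^\top\Big)^{-1},\qquad\bar G=\Big(I+\frac1{1+\chi}\sum_\mu S_\mu\Big)^{-1}.$$
*If $|\operatorname{Tr}(S_\mu\bar G)-\chi|\le\eta$ for all $\mu$, then $\mathbb E|\operatorname{Tr}T(G-\bar G)|=O_L(\eta)\operatorname{Tr}T$ for every deterministic $T\succeq0$.*

*Proof. Fluctuations are small.* Let $X$ have rows $h_\mu$. Since $\|XG\|\le1/2$, the identity $dG=-G(dX^\top X+X^\top dX)G$ shows that $G$ is $1$-Lipschitz in $X$ for the Frobenius norm. The same holds for $Q=(I+XX^\top)^{-1}$. The matrix $X$ is an $\eta$-Lipschitz image of a standard Gaussian vector. By (I1), $\operatorname{Tr}(TG)$ has standard deviation $O(\eta)\operatorname{Tr}T$, so it suffices to prove $\|\mathbb EG-\bar G\|=O(\eta)$.

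Let $G_\mu$ be $G$ with $h_\mu$ omitted, and let $\chi_\mu=h_\mu^\top G_\mu h_\mu\le|h_\mu|^2$. Then $Q_{\mu\mu}=1/(1+\chi_\mu)$. With primes denoting an independent copy,
$$\chi_\mu-\chi_\mu'=(1+\chi_\mu)(1+\chi_\mu')(Q'_{\mu\mu}-Q_{\mu\mu}).$$
Hölder's inequality and (I1) give $\|\chi_\mu-\mathbb E\chi_\mu\|_{L^4}=O(\eta)$.

*The mean is a weighted resolvent.* Put $a_\mu=1/(1+\mathbb E\chi_\mu)$ and $\hat G=(I+\sum_\mu a_\mu S_\mu)^{-1}$. Sherman–Morrison gives $G_\mu-G=G_\mu h_\mu h_\mu^\top G$ and $h_\mu^\top G_\mu=(1+\chi_\mu)h_\mu^\top G$. Independence gives $\mathbb E[S_\mu G_\mu]=\mathbb E[h_\mu h_\mu^\top G_\mu]$. Hence
$$\mathbb EG-\hat G=\hat G\sum_\mu\mathbb E\big[(a_\mu S_\mu-h_\mu h_\mu^\top)G\big]=\hat G\sum_\mu a_\mu\mathbb E\big[r_\mu h_\mu^\top G\big],$$
where $r_\mu=(\chi_\mu-\mathbb E\chi_\mu)h_\mu-S_\mu G_\mu h_\mu$. The $L^4$ bound and $\|S_\mu\|\le\eta^2$ give $\mathbb E\,r_\mu r_\mu^\top\preceq O(\eta^2)S_\mu$. For unit vectors $e,f$, Cauchy–Schwarz now yields
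$$|e^\top(\mathbb EG-\hat G)f|^2\le O(\eta^2)\;e^\top\hat G\Big(\sum_\mu a_\mu S_\mu\Big)\hat Ge\;\cdot\;\mathbb E|XGf|^2=O(\eta^2).$$

*The weights are nearly equal.* The matrix $G_\mu-G$ has rank at most one and norm at most one, so $\mathbb E\chi_\mu=\operatorname{Tr}(S_\mu\hat G)+O(\eta)$. Let $\omega\le1+L$ be the largest of the ratios $(1+\mathbb E\chi_\mu)/(1+\chi)$. If $\omega\ge1$, then $\hat G\preceq\omega\bar G$. At a maximizing index this gives
$$\omega(1+\chi)\le1+\omega\chi+O(\eta),$$
so $\omega\le1+O(\eta)$. Reversing the inequalities shows that the smallest ratio is at least $1-O(\eta)$. Thus $(1-O(\eta))\bar G\preceq\hat G\preceq(1+O(\eta))\bar G$. ∎

### First application: the task set

Let $R=k^{-1}\sum_jt_jt_j^\top$ and $F_R=(R+\sigma)^{-1}$, for deterministic $\sigma$ in a compact subset of $(0,\infty)$. Apply Lemma 2 to $h_j=t_j/\sqrt{k\sigma}$ with $1+\chi=1/a$. Then $G=\sigma F_R$ and $\bar G=\sigma F_\kappa(\sigma)$, and (2) says exactly that $\operatorname{Tr}(S_j\bar G)=\chi$. For deterministic $T\succeq0$ with $\operatorname{tr}[T]=O(1)$, this gives the first of
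$$\operatorname{tr}[TF_R]\simeq\operatorname{tr}[TF_\kappa(\sigma)],\qquad\operatorname{tr}[TF_R^2]\simeq-\operatorname{tr}[TF_\kappa'(\sigma)].\tag{B1}$$
The second follows by taking difference quotients, because both sides of the first have bounded second derivatives in $\sigma$. To see this for $F_\kappa$, note that $1/a\le1+c_{\rm train}/(\kappa\sigma)$, that $\|C_{\rm train}F_\kappa\|\le1/a$, and that the left side of (2) has $a$-derivative at least $1$.

### Second application: the batch

To check the hypothesis of Lemma 2, we need all contexts to have nearly the same leverage. Let $\hat B_s=n^{-1}\sum_\mu\phi_\mu\phi_\mu^\top$ and $\Psi=(B_s+z)^{-1}$.

**Lemma 3.** *Let $s\in[0,1]$ be deterministic, possibly depending on $d$. With high probability, $\max_\mu|\phi_\mu|^2=O(d)$ and $\operatorname{tr}[B_s]=O(1)$. Uniformly in $\mu$ and in $z$ in a compact subset of $(0,\infty)$,*
$$\|\Psi^{1/2}(\hat B_s-B_s)\Psi^{1/2}\|\approx0,\qquad\phi_\mu^\top\Psi\phi_\mu/d\approx\operatorname{tr}[B_s\Psi].$$

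*Proof.* Let $g$ be Gaussian with $\mathbb E|g|^2=O(d)$ and $\|\operatorname{Cov}g\|=O(d^{1-\delta})$, and let $M\succeq0$ be fixed with $\|M\|=O(1)$. Applying (I1) to $|M^{1/2}g|$ gives, for every $p$,
$$\|g^\top Mg-\mathbb E\,g^\top Mg\|_{L^p}=O(d^{1-\delta/2}).\tag{B2}$$
By a union bound, polynomially many such forms concentrate simultaneously. In particular, $|t_j|^2/d\approx c_{\rm train}$ uniformly in $j$. Also $\|R\|/d\approx0$, since
$$\mathbb E\|R\|_F^2\le2\|C_{\rm train}\|\operatorname{Tr}C_{\rm train}+(\operatorname{Tr}C_{\rm train})^2/k .$$
In the next two steps we condition on tasks with these properties.

*Real contexts are close to ideal ones.* The token components orthogonal to $w$ are independent of the labels. We can therefore write
$$\hat w=w+\sqrt{v/\alpha}\;\zeta+\xi\,w/|w|,$$
where $\zeta\sim\mathcal N(0,I)$ is independent of $(w,v)$ and $\xi$ corrects the component along $w$. That component of $\hat w-w$ is a sum of $\ell$ independent centered terms of size $O(d^{-1/2})$, so $\xi=O(1)$ in every $L^p$ given $w$. Moreover, $v\sim(\rho+|w|^2/d)\chi^2_\ell/\ell$, so $v-\rho_{\rm train}=O(d^{-c})$ in every $L^p$. Let $\phi^\circ$ be the ideal feature built from the same $w$ and $\zeta$. Then
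$$\max_\mu|\phi_\mu-\phi_\mu^\circ|^2/d\approx0,\qquad\big\|\mathbb E(\phi-\phi^\circ)(\phi-\phi^\circ)^\top\big\|=O\big(d^{-2c}+\|R\|/d\big).\tag{B3}$$
The two size bounds in the lemma follow.

*The second moment concentrates.* It suffices to take $z=1$. Put $\psi=\Psi^{1/2}\phi$. By (B3) and Cauchy–Schwarz, $\|\mathbb E\psi\psi^\top-\Psi^{1/2}B_s\Psi^{1/2}\|\approx0$. For a unit vector $e$,
$$\mathbb E\big[|\psi|^2(e^\top\psi)^2\big]\le(\mathbb E|\psi|^6)^{1/2}\big(\mathbb E(e^\top\psi)^2\big)^{1/2}=O(d^{3/2}).$$
Apply (I3) to $Y_\mu=(\psi_\mu\psi_\mu^\top-\mathbb E\psi\psi^\top)/n$. The variance terms are $O(d^{3/2}/n)=O(d^{-1/2})$. The last term is at most $(n\,\mathbb E\|Y_1\|^4)^{1/2}=O(1/d)$. This proves the first estimate.

*The leverages agree.* Both sides of the second estimate are Lipschitz in $z$, so it suffices to treat a grid of mesh $1/d$. Let $m_j=(t_j,\rho_{\rm train},\sqrt s\,t_j)$, and let $\Pi$ project onto the first $d$ coordinates. Then $B_s=k^{-1}\sum_jm_jm_j^\top+\nu\Pi$. If $w_\mu=t_j$, then (B3) and (B2), applied to $\zeta_\mu$, give
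$$\phi_\mu^\top\Psi\phi_\mu/d\approx m_j^\top\Psi m_j/d+\nu\operatorname{tr}[\Pi\Psi].$$
Now use the randomness of the tasks. Let $\Psi_j$ be $\Psi$ with $m_j$ omitted. Then $m_j^\top\Psi m_j/k=\pi_j/(1+\pi_j)$, where
$$\pi_j=m_j^\top\Psi_jm_j/k\approx\operatorname{Tr}\big(\Psi_j\,\mathbb Em_1m_1^\top\big)/k\approx\operatorname{Tr}\big(\Psi\,\mathbb Em_1m_1^\top\big)/k .$$
The first approximation is (B2). The second holds because $\Psi_j-\Psi$ is bounded and has rank one, while $\|\mathbb Em_1m_1^\top\|=O(d^{1-\delta})$. The last expression does not depend on $j$. We may therefore replace $m_j^\top\Psi m_j/d$ by its average over $j$, which gives $\operatorname{tr}[B_s\Psi]$. ∎

*The posterior variance.* The function $D_\circ(s,z)=z\operatorname{tr}[B_s\Psi]$ is concave in $z$, vanishes at $z=0$, and lies in $[0,\operatorname{tr}[B_s]]$. So (7) has a unique positive root, and
$$\lambda_s\le z_s=O(1),\qquad\tau-\partial_zD_\circ(s,z_s)\ge\tau-D_\circ(s,z_s)/z_s\ge\tau\lambda/z_s .\tag{B4}$$
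Condition on the tasks and the $\phi_\mu$. Apply Lemma 2 to $h_\mu=x_\mu\otimes\phi_\mu/\sqrt{\tau\lambda_sd}$ with $1+\chi=z_s/\lambda_s$. Here $\|S_\mu\|=O(1/d)$, $\operatorname{Tr}S_\mu=O(1)$, and $\bar G=I\otimes z_s(\hat B_s+z_s)^{-1}$. By Lemma 3 and (7),
$$\|\bar G-I\otimes z_s(B_s+z_s)^{-1}\|\approx0,\qquad\operatorname{Tr}(S_\mu\bar G)\approx\frac{D_\circ(s,z_s)}{\tau\lambda_s}=\chi .$$
The lemma therefore applies with $\eta=d^{-c}$. By (6), $V(s)=\operatorname{Tr}(TG)$ for $T=d^{-2}I\otimes\mathbb E_{\rm test}\phi\phi^\top$, which has bounded trace. Hence
$$V(s)\approx D_{\rm test}(s,z_s).\tag{B5}$$

*The constant in Lemma 1.* Let $N$ have rows $x_\mu\otimes(\hat w_\mu-w_\mu)$. The quadratic form of $B_1$ at $(e,0,-e)$ equals $\nu|e|^2$. So Lemma 3 gives $\|\sum_\mu(\hat w_\mu-w_\mu)(\hat w_\mu-w_\mu)^\top\|=O(n)$. Averaging over the queries only, we obtain
$$\|\mathbb EN^\top N\|+\|\mathbb ENN^\top\|=O(d).\tag{B6}$$
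Applying (I3) to the rows of $N$ gives $\mathbb E\|N\|^2=O(d\log^2d)$. Since $W+N$ consists of columns of $H$, we have $WW^\top\preceq2HH^\top+2\|N\|^2$. Thus Lemma 1 applies with $\gamma=\log^3d$, with high probability.

## Appendix C: Proof of the Error Formula

*The functions $D_P$ are smooth.* Let $b=k^{-1}\sum_jt_j$ and $J=[\,I_d,\ 0\,]$, and put
$$B=\mathbb E_\circ uu^\top=\begin{bmatrix}R+\nu&\rho_{\rm train}b\\ \rho_{\rm train}b^\top&\rho_{\rm train}^2\end{bmatrix},\qquad\Phi=(B+z)^{-1},\qquad\sigma=\nu+z .$$
Then $\mathbb E_\circ wu^\top=J(B+z)-\sigma J$. Block inversion of $B_s+z$ gives
$$D_P(s,z)=\frac zd\,\mathbb E_P\big[u^\top\Phi u+s\,r^\top(z+s\Sigma)^{-1}r\big],\qquad r=w-\hat w+\sigma J\Phi u,\tag{C1}$$
where $\Sigma=\sigma-\sigma^2J\Phi J^\top$ is a Schur complement and hence positive semidefinite. We have $\|\Phi\|\le1/z$ and $\partial_z\Phi=-\Phi^2$. So all derivatives of $D_P$ up to order two are bounded for $s\in[0,1]$ and $z$ in a compact subset of $(0,\infty)$. By (B4) and implicit differentiation, the first two derivatives of $z_s$ are bounded as well.

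*The slope.* Take $s=\log^{-4}d$. By (B5) and Taylor's theorem,
$$\frac{V(s)-V(0)}s\simeq\frac d{ds}D_{\rm test}(s,z_s)\Big|_{s=0}=O(1).$$
Since $\gamma s\to0$ and $\gamma/d\to0$, Lemma 1 proves (8).

*The last coordinate is negligible.* We evaluate (C1) at the deterministic point $(s,z)=(0,\tilde\lambda)$. Multiplying by $B+z$ verifies that
$$\Phi u-J^\top F_R\hat w=(v-\rho_{\rm train}\,b^\top F_R\hat w)\,\Phi e_{d+1}.$$
The scalar factor has $\mathbb E_P$-mean square bounded in probability. Indeed, $\mathbb E_Pv^2=O(1)$, and the other term is bounded as follows.

- Under the ideal law, $\mathbb E_\circ(b^\top F_R\hat w)^2\le b^\top F_Rb\le1$, because $bb^\top\preceq R$.
- Under the test law, $\hat w$ is independent of the tasks. Flipping the signs of the $t_j$ shows that $\mathbb E[bb^\top\mid R]=R/k$. Hence $\mathbb E(b^\top F_R\hat w)^2\le\mathbb E|\hat w|^2/(k\sigma)=O(1)$.

Because of the factor $1/d$ in (C1), we may replace $\Phi u$ by $J^\top F_R\hat w$ in
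$$D_P=\tfrac zd\,\mathbb E_P\,u^\top\Phi u,\qquad\partial_sD_P=\tfrac1d\,\mathbb E_P|r|^2,\qquad\partial_zD_P=\tfrac1d\,\mathbb E_P\big[u^\top\Phi u-z|\Phi u|^2\big].$$

*The four derivatives.* Under both laws, $\hat w-w$ is centered given $w$. Its covariance is $\nu I$ under the ideal law. Under the test law, Wick's formula gives $\nu_{\rm test}I+C_{\rm test}/\ell_{\rm test}$, and the last term has normalized trace $O(1/d)$. Writing $(C,\nu')$ for $(R,\nu)$ or $(C_{\rm test},\nu_{\rm test})$, we obtain
$$\partial_sD_P\simeq\sigma^2\operatorname{tr}[CF_R^2]+\nu'\operatorname{tr}[(I-\sigma F_R)^2],\qquad\partial_zD_P\simeq\operatorname{tr}[(C+\nu')(F_R-\tilde\lambda F_R^2)].$$
Now use (B1), together with $RF_R=I-\sigma F_R$ and $\nu=\sigma-\tilde\lambda$:
$$\begin{aligned}
\partial_sD_\circ&\simeq\sigma-\sigma^2\mathcal M-\tilde\lambda(1-2\sigma\mathcal M-\sigma^2\mathcal M'),&\partial_zD_\circ&\simeq1-2\tilde\lambda\mathcal M-\tilde\lambda^2\mathcal M',\\
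\partial_sD_{\rm test}&\simeq\nu_{\rm test}(1-2\sigma\mathcal M-\sigma^2\mathcal M')-\sigma^2\langle C_{\rm test},F'\rangle,&\partial_zD_{\rm test}&\simeq\langle C_{\rm test}+\nu_{\rm test},\,F+\tilde\lambda F'\rangle .
\end{aligned}\tag{C2}$$

*The effective ridge.* By (7), $z_0$ is the zero of $\tau-\tau\lambda/z-\operatorname{tr}[B\Phi]$. This function has slope at least $\tau\lambda/z^2$. At $z=\tilde\lambda$ we have $\operatorname{tr}[B\Phi]\simeq\operatorname{tr}[(R+\nu)F_R]\simeq1-\tilde\lambda\mathcal M$, so by (3) the function tends to zero there. Hence $z_0\simeq\tilde\lambda$, and (C2) also holds at $(0,z_0)$.

Substitute (C2) into (8). The denominator is bounded below by (B4), so $\dot z_0\simeq q$, and (4) follows. ∎

**Remark.** The same proof applies when test contexts are drawn from the pretraining law. By (B3), $D_{\rm test}$ may then be replaced by $D_\circ$. Equation (8) becomes $\mathcal E_{\rm IDG}\simeq\rho+\partial_sD_\circ+q\,\partial_zD_\circ\simeq\tau q$, the in-distribution formula of [1].

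## Appendix D: The Minimum-Norm Predictor

Let $\tau\ne1$. Constants in this appendix do not depend on $\lambda\in[0,1]$.

*The formula is continuous at $\lambda=0$.* Put $p_z(r)=(r+\nu)/(r+\nu+z)$. Equation (3) reads $\int p_{\tilde\lambda}\,d\varpi=\tau(1-\lambda/\tilde\lambda)$, and the denominator of $q$ is $\tau-\int p_{\tilde\lambda}^2\,d\varpi$.

If $\tau>1$, then $\tilde\lambda\le\tau\lambda/(\tau-1)$ and the denominator is at least $\tau-1$.

If $\tau<1$, then $\nu/(\nu+\tilde\lambda)\le\tau$, so $\tilde\lambda$ stays in a compact interval in $(0,\infty)$. On that interval
$$-z\,\partial_z\!\int p_z\,d\varpi=\int p_z(1-p_z)\,d\varpi\ge c>0,$$
because $\varpi[0,2c_{\rm train}]\ge1/2$. This bounds the denominator below and gives $\tilde\lambda(\lambda)-\tilde\lambda(0)=O(\lambda)$.

In both cases the right side of (4) is within $O(\lambda)$ of its value at $\lambda=0$, uniformly in $d$. This proves the ridgeless statement with the limits in the order used in [1]: first $d\to\infty$, then $\lambda\to0$.

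*The limits can be exchanged.* Only this step uses the following result of [13] (Corollary 2.2, Lemma 2.5, and the smallest singular value bounds of Section 3). Let $Y$ be a $p\times p'$ matrix with centered jointly Gaussian entries, where $p\le p'$. Put $\varsigma^2=\max(\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|)$ and $\upsilon^2=\|\operatorname{Cov}(\operatorname{vec}Y)\|$. With probability at least $1-1/p'$,
$$\|Y\|\le2\varsigma+\varrho,\qquad s_{\min}(Y)\ge\lambda_{\min}(\mathbb EYY^\top)^{1/2}-\|\mathbb EY^\top Y\|^{1/2}-\varrho,$$
where $\varrho=K\sqrt{\upsilon\varsigma}\,\log^{3/4}p'$. We apply this twice, conditionally on the tasks and the $(w_\mu,u_\mu)$. Each time $\upsilon=O(1)$ and $\varsigma=O(\sqrt d)$, so $\varrho=o(\sqrt d)$.

First, (B6) gives $\|N\|=O(\sqrt d)$.

Second, $|b|=O(1)$ with high probability, since $b\sim\mathcal N(0,C_{\rm train}/k)$. The quadratic form of $B$ at $(e,t)$ is at least $\nu|e|^2+(b^\top e+\rho_{\rm train}t)^2$, so $B\succeq cI$. Fix a small $z>0$ and set $\tilde H=H(I\otimes\Phi^{1/2})$. By Lemma 3, the matrices
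$$\mathbb E\tilde H\tilde H^\top=\operatorname{diag}(u_\mu^\top\Phi u_\mu),\qquad\mathbb E\tilde H^\top\tilde H=\frac1dI\otimes\sum_\mu\Phi^{1/2}u_\mu u_\mu^\top\Phi^{1/2}$$
have all eigenvalues equal to $d$ and $\tau d$, respectively, up to a factor $1+O(z)+o(1)$. Apply the cited bound to $\tilde H$ or its transpose. Since $\tau\ne1$, for small enough $z$ it gives $s_{\min}(H)\ge\sqrt z\,s_{\min}(\tilde H)\ge c'\sqrt d$.

Let $\Delta$ be the difference between the weights $\beta_*$ of (A1) at ridges $\lambda$ and $0$, and let $h=x\otimes u$. The singular value decomposition of $H$ gives
$$|\Delta|\le\Lambda|h|/s_{\min}(H)^3,\qquad|H^\top\Delta|\le\Lambda|h|/s_{\min}(H)^2 .$$
Also $|W^\top\Delta|\le|H^\top\Delta|+\|N\||\Delta|$. Therefore, with high probability,
$$\mathbb E_\theta\mathbb E_{\rm test}(\Delta^\top\mathbf y)^2=\mathbb E_{\rm test}\big(|W^\top\Delta|^2/d+\rho|\Delta|^2\big)=O(\lambda^2).$$
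By (A1) and the triangle inequality, the values of $\sqrt{\mathcal E_{\rm ICL}-\rho}$ at ridges $\lambda$ and $0$ differ by $O(\lambda)$ in $L^2(\theta)$. Letting $d\to\infty$ and then $\lambda\to0$ proves the Result at $\lambda=0$. ∎

## Appendix E: Trace Conditions Alone Do Not Suffice

Take $C_{\rm train}=d\,e_1e_1^\top$, $C_{\rm test}=I$, $\rho>0$, $\tau>1$ and $\lambda=0$. The right side of (4) is then
$$\rho+1+\rho(1+\nu_{\rm test})T_0+o(1),\qquad T_0=\frac1{\nu(\tau-1)}.$$
Suppose that (4) holds. The first identity in (A2) and the bound (A3) remain valid. Since $\|M\|^2\le\|M\|_F^2=d(\bar{\mathcal E}-\rho)$, we have $\operatorname{Var}_\theta\mathcal E_{\rm ICL}=O((\bar{\mathcal E}-\rho)^2)$. The Paley–Zygmund inequality and uniform integrability then force $\bar{\mathcal E}$ to have the same limit in probability.

Let $H_\perp$ be $H$ with only coordinates $2,\dots,d$ of the $u_\mu$ kept, and let $T=\operatorname{tr}[(H_\perp^\top H_\perp)^{-1}]$. The rows of $W$ lie in $\mathbb R^d\otimes e_1$, and $H^\top\beta_*=x\otimes u$ almost surely. So (A2) gives
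$$\bar{\mathcal E}\ge\rho+1-1/d+\rho(1+\nu_{\rm test})T,$$
and hence $T\le T_0+o(1)$ in probability.

Now add one more pretraining context, following the leverage argument of [14]. Its coordinates $2,\dots,d$ are conditionally Gaussian with variance $\nu_*=v/\alpha$. This variance converges in law to $(\rho+g^2)/\alpha$ with $g\sim\mathcal N(0,1)$, a nonconstant variable of mean $\nu$. The $n+1$ rows are exchangeable and their leverages sum to $d(d-1)$. By Jensen's inequality,
$$\frac{d(d-1)}{n+1}\le\mathbb E\,\frac{\nu_*T}{1+\nu_*T}.$$
The left side tends to $1/\tau$. By strict concavity, the limit superior of the right side is less than $\nu T_0/(1+\nu T_0)=1/\tau$. This contradiction shows that (4) fails for this $C_{\rm train}$. ∎
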